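# Importance Correction of Continuous Normalizing Flows with Few Jacobian–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance corrected neural JKO sampling removes the error of a continuous normalizing flow by rejection steps. Their weights contain a Jacobian determinant, which is estimated from a few Jacobian–vector products. We determine the worst-case cost of such a correction for black-box flows on $\mathbb R^d$ with $L$-Lipschitz velocity and importance weights in $[1,W]$, where $L$ and $W\ge e^{2L}$ are fixed. We allow every adaptive procedure that returns one of the flow's proposals, spends at most $m=o(d)$ products on each, and keeps a bounded number of bits from an arbitrary training phase. Vanishing total variation error requires $\exp((1+o(1))\Lambda)$ proposals, with an explicit $\Lambda$ of order $d/m$. The lower bound uses targets with many modes. It is attained by a known unbiased estimator based on Jacobians of the flow. If only a fixed number of products with the Jacobian of the velocity is allowed, as in Hutchinson's estimator, then no finite cost suffices once $W$ and $d$ are large. Finally, we give a high-dimensional example in which nine rejection steps with Hutchinson weights make an exact sampler collapse to one mode.

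## 1 Introduction

The task is to draw samples from a probability measure $\nu$ on $\mathbb R^d$ whose density is proportional to a given function $g$. Hertrich & Gruhlke (2025) approach it by combining continuous normalizing flows (CNFs) with importance-based rejection steps. The flows fit the shapes of the modes, and the rejection steps fit their masses. Their Theorem 4.2 shows that a rejection step keeps the model density accessible and does not increase the Kullback–Leibler (KL) divergence to $\nu$. Since the proposals are already close to the target, they argue that these steps avoid the curse of dimensionality.

That theorem assumes exact densities, and the exact divergence of a general velocity field takes $d$ Jacobian–vector products. For $d>5$, their implementation uses the estimator of Hutchinson (1989) with five random vectors per solver step. They observe that rejection amplifies the resulting error, and find the effect small in their experiments (Remark E.1).

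We ask whether any estimator, combined with any acceptance rule, can retain the dimension-free cost of the exact scheme with far fewer than $d$ products. In the worst case it cannot, even if the true importance weights differ by at most a factor of two.

**Contributions** We study *correction procedures*. They access a given flow along the trajectories of its proposals, keep finitely many bits from training, and return one of the proposals (Definition 2.1). A Jacobian–vector product is called a *probe*. The results below concern $d\to\infty$, with the Lipschitz constant $L$ and the weight bound fixed.

- With $m=o(d)$ probes per proposal, the optimal worst-case number of proposals is $e^{(1+o(1))\Lambda}$, where
$$
\Lambda=\frac{md}{2}\,\Psi\Big(\frac{4L}{m}\Big),\qquad \Psi(t)=\log\frac{e^t-1}{t}-1+\frac{t}{e^t-1}. \tag{1}
$$
Below this threshold, the error is arbitrarily close to one for a large enough weight bound (Theorem 3.1). Above it, the error tends to zero (Theorem 4.1). If $m\to\infty$, then $\Lambda\sim L^2d/m$.
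- The upper bound uses Jacobians of the flow. With a fixed number of probes of the velocity field and a large enough weight bound, the error stays close to one at every finite cost (Theorem 3.2).
- With $o(d)$ probes per returned sample, allocated in any way, the worst-case error for weights in $[1,e^{2L}]$ is asymptotically that of the uncorrected flow (Theorem 3.3).
- With Hutchinson weights, nine rejection steps can remove more than 99% of one of the two modes of an exact sampler (Proposition 5.1).

The hard instances have more modes than the procedure can memorize or visit twice. Remark 3.4 gives a linear lower bound for two modes and arbitrary algorithms.

**Outline** Section 2 fixes the model. Section 3 contains the lower bounds, Section 4 the matching upper bound, and Section 5 the example. Section 6 concludes. The proofs are in Appendices A–C.

**Related Work** Hutchinson's estimator was brought to CNFs by Grathwohl et al. (2019). It is known to bias importance weights, and Hoffmann et al. (2026) correct this bias under a Gaussian approximation. Peng & Gao (2026) give a multi-step unbiased estimator of the determinant; see also the identity in Sohl-Dickstein (2020). The estimator in Section 4 is essentially theirs, and our contribution there is its cost and its optimality. That analysis follows the pseudo-marginal principle (Andrieu & Roberts, 2009) and the sample size argument of Chatterjee & Diaconis (2018). Jagwani et al. (2026) learn the divergence instead of estimating it. Duan et al. (2026) replace the rejection steps by learned reweighting, resampling and Metropolis–Hastings moves. Optimal rejection under a budget, with known density ratios, is treated by Verine et al. (2024).

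The closest lower bounds concern trace estimation (Wimmer et al., 2014; Meyer et al., 2021; Woodruff et al., 2022). They do not settle our question, because a sampler needs no accurate estimate of the trace. Indeed, by Theorem 4.1, one probe per proposal gives arbitrarily small error. To our knowledge, the trade-off between probes and proposals was not known.

Our proofs use three existing ideas: conditioning an invariant matrix on adaptive queries (Braverman et al., 2020), the block Krylov reduction (Chewi et al., 2023), and priors with matching moments (Lepski et al., 1999).

## 2 Preliminaries

### 2.1 Continuous Normalizing Flows

Let $\mu$ be a probability measure with known density $p_0$. Let $v\colon\mathbb R^d\times[0,1]\to\mathbb R^d$ be continuously differentiable, piecewise in time, with $\|\nabla v\|\le L$ in operator norm. We write $z(x,t)$ for the solution of $\dot z=v(z,t)$ with $z(x,0)=x$, and set $T=z(\cdot,1)$. If $p$ is the density of $T_\#\mu$, the importance weight of the proposal $T(x)$ is
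$$
w(x)=\frac{g(T(x))}{p(T(x))}=\frac{g(T(x))}{p_0(x)}\,e^{\ell(x)},\qquad 
\ell(x)=\log\det\nabla T(x)=\int_0^1\operatorname{tr}\nabla v(z(x,t),t)\,\mathrm dt .
$$
Let $\mathcal C(L,W)$ be the class of instances $(\mu,v,g)$ with $p\le g\le Wp$. Given exact weights, classical rejection sampling is exact on this class and uses at most $W$ proposals on average, in every dimension.

Hutchinson's estimator replaces $\ell(x)$ by
$$
\hat\ell=\frac1m\sum_{l=1}^m u_l^{\mathsf T}\,\nabla v(z(x,t_l),t_l)\,u_l, \tag{2}
$$
where the $t_l$ are quadrature nodes and the $u_l$ are independent and uniform on $\{\pm1\}^d$.

### 2.2 Rejection Steps and Correction Procedures

In the rejection step of Hertrich & Gruhlke (2025), every sample carries a positive weight $\hat w$, exact or estimated. It is kept with probability $\alpha=\min\{1,\hat w/c\}$. Otherwise it is replaced by an independent sample from the preceding stage. The threshold $c$ is chosen such that the rejection probability is $r\in(0,1)$. The resulting sample has its weight divided by its own value of $\alpha+r$. A stack of $n$ steps uses $(1+r)^n$ proposals on average and never more than $2^n$.

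We allow much more general rules. Let $J_{s,t}(x)=\nabla z(x,t)\,\nabla z(x,s)^{-1}$ for $s,t\in[0,1]$, in either order. A *velocity probe* at $x$ multiplies a chosen vector by $\nabla v(z(x,t),t)$ or its transpose. A *flow probe* multiplies it by $J_{s,t}(x)$ or its transpose. The times can be chosen freely.

**Definition 2.1.** A *correction procedure* on $\mathcal C(L,W)$ is a randomized algorithm that knows $\mu$ and works as follows.

1. A training phase sees the entire instance and stores $S$ bits. The number $S<\infty$ is arbitrary and may depend on $d$, but not on the instance.
2. The procedure draws independent points $X_1,X_2,\ldots\sim\mu$. For each of them, it receives the trajectory $z(X_n,\cdot)$ and the value $g(T(X_n))$.
3. It makes probes at these points. Draws and probes may be interleaved, and each choice may depend on everything seen before.
4. It returns $T(X_n)$ for one of the drawn points.

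Its *cost* is the supremum over instances of the expected number of draws. Its *error* is the supremum of the total variation distance between its output law and $\nu$.

This covers stacked rejection steps with any trace estimator and thresholds of finite precision, also when they are placed between flow layers. It further covers importance resampling, independent Metropolis–Hastings chains and learned surrogates of the weights. Computation is not charged, and all maps are assumed measurable.

## 3 Lower Bounds

The function in (1) satisfies
$$
\Psi(t)=\max_{\beta\in[0,1]}\big\{\log(1-\beta+\beta e^t)-\beta t\big\},\qquad\text{with maximizer }\ \beta=\frac1t-\frac1{e^t-1}. \tag{3}
$$
The number $e^{\Psi(t)}$ is Specht's ratio (Specht, 1960), the sharp bound on the quotient of the arithmetic and geometric means of numbers in $[1,e^t]$. Inserting $\beta=1/2$ and using Hoeffding's lemma gives $\log\cosh(t/2)\le\Psi(t)\le t^2/8$. Since $x^{-2}\log\cosh x$ decreases on $(0,\infty)$, we obtain
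$$
\frac{d}{2m}\log\cosh(2L)\le\Lambda\le\frac{L^2d}{m}. \tag{4}
$$

### 3.1 Hard Instances

Let $\phi$ be the standard Gaussian density conditioned on the ball of radius $d$. Let $\Phi(y)=\chi(\|y\|)\,y/\|y\|$, where $\chi\ge0$ is smooth and compactly supported, $|\chi'|\le1$, and $\chi(s)=s$ for $s\le2e^Ld$. Then $\Phi$ is 1-Lipschitz. Choose centers $c_1,\dots,c_K$ so far apart that the maps $\Phi(\cdot-c_j)$ have disjoint supports.

Given symmetric matrices $A^{(j)}$ with norm at most $L$ and trace in $[\ell_0,\ell_0+\log W]$, we set
$$
p_0(x)=\frac1K\sum_j\phi(x-c_j),\qquad v(x)=\sum_jA^{(j)}\Phi(x-c_j),\qquad g(x)=\frac{e^{-\ell_0}}K\sum_j\phi\big(e^{-A^{(j)}}(x-c_j)\big). \tag{5}
$$
On the $j$-th mode, $z(c_j+y,t)=c_j+e^{tA^{(j)}}y$ and $w=\exp(\operatorname{tr}A^{(j)}-\ell_0)$. Hence the instance belongs to $\mathcal C(L,W)$. Every mode has the correct shape and only the masses are wrong, which is the situation the rejection steps are designed for.

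### 3.2 Probes versus Proposals

**Theorem 3.1.** *Fix $L>0$ and $\delta,\varepsilon\in(0,1)$, and let $1\le m=o(d)$. There are constants $c=c(L,\delta)>0$ and $W=W(L,\delta,\varepsilon)$ such that, for large $d$, every correction procedure with at most $m$ probes per proposal and cost at most $e^{(1-\delta)\Lambda}$ has*

*(i) error at least $c$ on $\mathcal C(L,e^{2L})$,*

*(ii) error at least $1-\varepsilon$ on $\mathcal C(L,W)$.*

In particular, a small error requires $\Omega(d/m)$ rejection steps, whichever estimator is used. For $L=\frac12\log2$, the weights in (i) lie in $[1,2]$.

The proof in Appendix A.3 takes $A^{(j)}=L(2P_j-I)$ with random orthogonal projections $P_j$. Raising the rank of $P_j$ by one multiplies the weight by $e^{2L}$. A correct procedure must therefore favor the higher rank by this factor. It can do so only by waiting for observations whose likelihood ratio is about $e^{2L}$, and these have probability about $e^{-\Lambda}$.

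With a fixed number of velocity probes, waiting does not help.

**Theorem 3.2.** *Fix $L>0$, $m\ge1$ and $\varepsilon\in(0,1)$. There is $W=W(L,m,\varepsilon)$ such that, for large $d$, every correction procedure on $\mathcal C(L,W)$ with finite cost, at most $m$ velocity probes per proposal and no flow probes has error at least $1-\varepsilon$.*

The hard fields have constant Jacobians along the trajectories of all proposals, so the obstruction is not a quadrature error. Appendix A.4 constructs two populations of modes with very different average weights whose probes have the same law.

One might also concentrate the probes on promising proposals. The next theorem, proved in Appendix A.5, shows that their total number must still be of order $d$.

**Theorem 3.3.** *Fix $L>0$. Correction procedures on $\mathcal C(L,e^{2L})$ with finite cost and a worst-case expected total of $o(d)$ probes have error at least $\tanh(L/2)-o(1)$. Returning the first proposal has error at most $\tanh(L/2)$.*

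**Remark 3.4 (Two Modes).** Without training, a linear bound holds for arbitrary algorithms. Let $\gamma$ be the standard Gaussian density, $k=\lfloor d/2\rfloor$ and $\|c\|=d$. For a uniformly random projection $P$ of rank $k$ or $k+1$, put $A=L(2P-I)$ and
$$
g(x)=e^{-L(2k-d)}\gamma\big(e^{-A}(x-c)\big)+\gamma(x+c).
$$
The mass of $\{\langle x,c\rangle>0\}$ differs by $\frac12\tanh L+o(1)$ between the two ranks. Each evaluation of $g$, $\nabla g$ or $e^{tA}u$ can be answered by one product with $P$. By Lemma A.2 and (8), the laws of $n=o(d)$ such products have KL divergence $O(n/d)$. By Pinsker's inequality, any algorithm with $o(d)$ evaluations thus has error at least $\frac14\tanh L-o(1)$ for some $P$.

**Remark 3.5 (Straight Trajectories).** The proofs of Theorems 3.1 and 3.3 only use that the trajectory and each probe can be computed from one product with $P_j$. They therefore also apply to the straight trajectories $c_j+((1-t)I+te^{A^{(j)}})y$, whose velocity has Lipschitz constant $e^L-1$. These are the optimal transport paths within each mode. Straightening the flow by a kinetic energy penalty thus does not remove the obstruction.

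## 4 Optimal Rejection Steps

Let $t_l=l/m$ and $M_l=J_{t_{l-1},t_l}(x)^{\mathsf T}$. For independent uniform unit vectors $U_l$, define
$$
\hat w=\frac{g(T(x))}{p_0(x)}\prod_{l=1}^m\|M_l^{-1}U_l\|^{-d}. \tag{6}
$$
Each factor takes one flow probe. It is obtained by solving $\dot\xi=-\nabla v(z,t)^{\mathsf T}\xi$ on $[t_{l-1},t_l]$ from $\xi(t_{l-1})=U_l$. Its logarithm is the integral of $d\,\xi^{\mathsf T}\nabla v\,\xi/\|\xi\|^2$ over this interval. So (6) is a Hutchinson estimator whose test vector is transported along the flow and redrawn $m$ times.

**Theorem 4.1.** *Let $d\ge2$, $m\ge1$ and $\varepsilon\in(0,1)$, and set*
$$
\sigma^2=\frac d{2m}\sinh^2(2L),\qquad M=W\exp\big(\Lambda+\sigma/\sqrt\varepsilon\big).
$$
*Then the following holds on $\mathcal C(L,W)$.*

*(i) Accept proposals with probability $\min\{1,\hat w/M\}$ and return the first accepted one. This procedure needs no training, has error at most $\varepsilon$, and has cost at most $M/(1-\varepsilon)$.*

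*(ii) For $j\ge0$, apply $\lceil\log M/\log(1+r)\rceil+j$ rejection steps with rejection probability exactly $r$ and initial weights (6). The total variation error is at most $\varepsilon+r^{j+1}$, and the expected number of proposals is at most $(1+r)^{j+1}M$.*

The proof is in Appendix B. For fixed $L,W$ and $m=o(d)$, the choice $\varepsilon=\Lambda^{-1/2}$ gives $\log M=\Lambda+O(\Lambda^{3/4})$ by (4). Hence the exponent in Theorem 3.1 is exact. By (ii), the rejection steps of Hertrich and Gruhlke attain it once (2) is replaced by (6).

## 5 Mode Collapse with Hutchinson Weights

With the estimator (2), rejection can destroy a correct sampler. Let $d$ be even, and consider (5) with $K=2$, $\ell_0=0$ and
$$
A^{(1)}=L\begin{pmatrix}0&I\\ I&0\end{pmatrix},\qquad A^{(2)}=L\begin{pmatrix}I&0\\0&-I\end{pmatrix},
$$
where the blocks have size $d/2$. Both traces vanish, so $T_\#\mu=\nu$. The two modes have mass $1/2$ and are rotated copies of each other.

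**Proposition 5.1.** *Fix $L>0$ and let $m=o(d)$. Apply nine rejection steps with $r=0.2$ and weights computed from (2). For large even $d$, the second mode then has mass less than $0.005$.*

The estimator is exact on the second mode and noisy on the first, and rejection selects the samples with favorable noise; see Appendix C. For comparison, the experiments of Hertrich & Gruhlke (2025) use between 12 and 24 steps with this value of $r$.

## 6 Conclusions

**Methodology** We reduced importance correction to selecting among random matrices whose traces are hard to observe. For random projections, the likelihood ratio is explicit. Its large deviations and the cost of the estimator (6) are both governed by Specht's ratio.

**Outlook** We do not know the exact cost with velocity probes alone when $m\to\infty$. It is also open whether the exponential bound holds for log-concave targets.

**Limitations** The lower bounds are asymptotic worst-case statements about a given black-box flow. They do not show that training produces such flows on standard benchmarks, and they do not contradict the experiments of Hertrich & Gruhlke (2025). Theorems 3.1–3.3 do not cover architectures with explicit determinants or methods that move the samples after the flow.

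## A Proofs from Section 3

### A.1 Reduction to Independent Matrices

Let $\Pi$ be a law on symmetric matrices with norm at most $L$ and trace in $[\ell_0,\ell_0+\log W]$. Let $\Pi^*$ be the probability measure proportional to $e^{\operatorname{tr}A}\,\Pi(\mathrm dA)$.

A *selector* is a randomized algorithm that faces independent pairs $(A_n,Y_n)\sim\Pi\otimes\phi$ for $n=1,\dots,N$. It sees the curves $t\mapsto e^{tA_n}Y_n$ and may request velocity probes $A_nu$ and flow probes $e^{tA_n}u$. It then returns an index $\iota$ or fails. Events involving $\iota$ exclude failure.

**Lemma A.1.** *Consider a correction procedure on $\mathcal C(L,W)$ with cost at most $C$ and error $\mathrm{err}$. For every $N$ there is a selector, obeying the same deterministic limits on the type and number of probes, such that for all measurable sets $E$,*
$$
\mathrm{err}\ge(\Pi^*\otimes\phi)(E)-\mathbb P\big((A_\iota,Y_\iota)\in E\big)-\frac CN-\frac1d .
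$$

*Proof.* Use (5) with independent $A^{(j)}\sim\Pi$, and identify the point $T(c_j+y)$ with the pair $(A^{(j)},y)$. The target mass of $E$ is
$$
\frac{\sum_jw_j\int 1_E(A^{(j)},y)\,\phi(y)\,\mathrm dy}{\sum_jw_j},\qquad w_j=e^{\operatorname{tr}A^{(j)}-\ell_0}\in[1,W].
$$
After division by $K$, numerator and denominator have standard deviation at most $W/\sqrt K$, and the denominator is at least one. Hence the expected mass is within $2W/\sqrt K$ of $(\Pi^*\otimes\phi)(E)$. The output lies in $E$ with at least this expected mass minus $\mathrm{err}$.

We modify the experiment three times. First, the procedure fails if it asks for more than $N$ proposals, which has probability at most $C/N$. Second, write the proposals as $c_{j_n}+Y_n$ and condition the uniform indices $j_1,\dots,j_N$ on being distinct. This changes probabilities by at most $N^2/K$.

Third, let $\omega$ be the stored bits. Disjoint $N$-tuples of the matrices are independent. Their mutual informations with $\omega$ therefore sum to at most the entropy of $\omega$, which is at most $S\log2$. Averaging over $\lfloor K/N\rfloor$ random disjoint tuples shows that, given the indices, $\omega$ and $(A^{(j_n)})_n$ have mutual information at most $S\log2/\lfloor K/N\rfloor$. By Pinsker's inequality, replacing these matrices by fresh independent ones changes probabilities by at most $(S/\lfloor K/N\rfloor)^{1/2}$. If the procedure would now exceed its limits or not return, it fails.

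The bits $\omega$ and the indices have become internal randomness, and $g(T(X_n))=e^{-\ell_0}\phi(Y_n)/K$ is a function of $Y_n$. So we have a selector. It remains to choose $K$ such that
$$
2W/\sqrt K+N^2/K+(S/\lfloor K/N\rfloor)^{1/2}\le1/d.\qquad\square
$$

We always analyze a selector one index $n$ at a time. Conditionally on $Y_n$, the other pairs and the internal randomness, it is a deterministic adaptive algorithm querying the single matrix $A_n$. The event $\{\iota=n\}$ is a function of the answers.

### A.2 Queries to a Random Projection

Let $P$ be a uniformly distributed orthogonal projection of rank $k$. Suppose a deterministic algorithm adaptively requests $Pu_0,\dots,Pu_m$, where $m+1<\min\{k,d-k\}$. The space $H_l=\operatorname{span}\{u_i,Pu_i:i<l\}$ is invariant under $P$, and $P$ is known on it. We may thus assume that $u_l$ is a unit vector in $H_l^\perp$. Set
$$
B_l=\|Pu_l\|^2,\qquad a_l=\frac{k-l}2,\qquad b_l=\frac{d-k-l}2 .
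$$

**Lemma A.2.** *Given the earlier answers, $B_l\sim\mathrm{Beta}(a_l,b_l)$. The likelihood ratio of the answers $0,\dots,l$ for rank $k$ against rank $k-1$ is $\rho_0\cdots\rho_l$, where*
$$
\rho_l=\frac{\Gamma(a_l-\frac12)\,\Gamma(b_l+\frac12)}{\Gamma(a_l)\,\Gamma(b_l)}\sqrt{\frac{B_l}{1-B_l}} .
$$

*Proof.* We show by induction that, given the earlier answers, $\dim H_l=2l$ and $P|_{H_l^\perp}$ is uniform of rank $k-l$. If this holds for $l$, then $B_l$ has the stated law and
$$
Pu_l=B_lu_l+\sqrt{B_l(1-B_l)}\,\xi_l .
$$
By rotation invariance, $\xi_l$ is uniform on the unit sphere of $(H_l+\mathbb Ru_l)^\perp$ and independent of $B_l$. The plane spanned by $u_l$ and $\xi_l$ contains one direction of the range of $P$ and one of its kernel. The conditional law of $P$ is invariant under the orthogonal group of $H_{l+1}^\perp$. This group acts transitively on the projections of rank $k-l-1$ in that space, which completes the induction.

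The law of $\xi_l$ does not depend on $k$. Hence $\rho_l$ is the quotient of the densities of $\mathrm{Beta}(a_l,b_l)$ and $\mathrm{Beta}(a_l-\frac12,b_l+\frac12)$. $\square$

Now let $m=o(d)$ and $k=\beta d+O(1)$, where $\beta$ stays in a compact subset of $(0,1)$. We need two estimates.

First, let $G=\{|B_0-\beta|\le d^{-1/3}\}$. The variable $B_0$ has mean $k/d$ and variance $O(1/d)$, and the quotient of gamma functions in $\rho_0$ is asymptotic to $\sqrt{(1-\beta)/\beta}$. Therefore,
$$
\mathbb P(G)\to1\qquad\text{and}\qquad\log\rho_0=o(1)\ \text{ uniformly on }G. \tag{7}
$$

Second, under rank $k$, let $V_l$ be $\log(B_l/(1-B_l))$ minus its mean, and let $\kappa_l(\theta)=\log\mathbb E e^{\theta V_l}$. The beta integral gives $\kappa_l''(\theta)=\psi_1(a_l+\theta)+\psi_1(b_l-\theta)$, where the trigamma function satisfies $1/x\le\psi_1(x)\le1/x+1/x^2$. Since $\mathbb E\rho_l^{-1}=1$, it follows that
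$$
\log\rho_l=\tfrac12V_l+\kappa_l(-\tfrac12),\qquad \kappa_l(-\tfrac12)=O(1/d),\qquad\operatorname{Var}V_l=O(1/d). \tag{8}
$$
If $\vartheta\ge0$ and $\beta+\vartheta$ stays bounded away from one, then integrating $\kappa_l''$ twice gives
$$
\kappa_l\Big(\frac{d\vartheta}2\Big)=(1+o(1))\frac d2\int_0^\vartheta(\vartheta-s)\Big(\frac1{\beta+s}+\frac1{1-\beta-s}\Big)\mathrm ds=(1+o(1))\frac d2\,\mathrm{kl}(\beta+\vartheta,\beta). \tag{9}
$$
Here $\mathrm{kl}$ is the KL divergence between Bernoulli laws. The relative error is uniform in $\vartheta$ and $l\le m$.

For $A=L(2P-I)$, the curve $e^{tA}Y$ is determined by $Y$ and $Pu_0$, where $u_0=Y/\|Y\|$. Each probe is determined by one further product with $P$. Note that $G$ depends only on the pair $(A,Y)$.

### A.3 Proof of Theorem 3.1

Let $t=4L/m$ and let $\beta$ be the maximizer in (3). As a function of $t$, it extends continuously to $[0,4L]$ with values in $(0,\frac12]$, so it stays in a compact subset of $(0,1)$. Fix an integer $R\ge1$, and put
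$$
\eta=\frac{\delta\log\cosh(2L)}{12L},\qquad N=\big\lceil\Lambda e^{(1-\delta)\Lambda}\big\rceil .
$$
To define $\Pi$, draw a *level* $i\in\{0,\dots,R\}$ with probability $\pi_i\propto e^{-2Li}$. Then set $A=L(2P-I)$, where $P$ is uniform of rank $\lfloor\beta d\rfloor+i$. Each level adds $2L$ to the trace. Thus we can take $W=e^{2LR}$, and the level is uniform under $\Pi^*$. Since $\Lambda\to\infty$ by (4), the term $C/N$ in Lemma A.1 tends to zero.

**Step 1: Informative answers are rare.** Fix a level $i\ge1$. We may assume that exactly $m$ probes are made on $A_n$. Define
$$
\vartheta=\frac{\beta e^t}{1-\beta+\beta e^t}-\beta .
$$
The logistic function is $\frac14$-Lipschitz, so $0\le\vartheta\le t/4=L/m$. Moreover, $1-\beta-\vartheta\ge e^{-4L}/2$. By (3),
$$
\mathrm{kl}(\beta+\vartheta,\beta)=(\beta+\vartheta)t-\log(1-\beta+\beta e^t)=\vartheta t-\Psi(t).
$$
Hence (9) yields
$$
\sum_{l=1}^m\kappa_l(d\vartheta/2)=(1+o(1))(2Ld\vartheta-\Lambda)=2Ld\vartheta-\Lambda+o(d\vartheta).
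$$
By (8), the event $\sum_{l=1}^m\log\rho_l>2L-2\eta$ implies $\sum_{l=1}^mV_l>4L-4\eta-o(1)$. The $V_l$ are independent. Chernoff's bound with parameter $d\vartheta/2$ therefore gives, for large $d$,
$$
\mathbb P\Big(\sum_{l=1}^m\log\rho_l>2L-2\eta\ \Big|\ \text{level }i\Big)\le e^{-\Lambda+d\vartheta(2\eta+o(1))}\le e^{-\Lambda+3\eta Ld/m}\le e^{-(1-\delta/2)\Lambda}. \tag{10}
$$
The last inequality uses (4) and the choice of $\eta$.

**Step 2: The selector prefers low levels.** On $G$ and outside the event in (10), the likelihood ratio of level $i$ against level $i-1$ is at most $e^{2L-\eta}$ for large $d$, by (7). Writing $G_n$ for the event $G$ of the $n$-th pair, we obtain
$$
\mathbb P(\iota=n,G_n\mid A_n\text{ has level }i)\le e^{2L-\eta}\,\mathbb P(\iota=n,G_n\mid A_n\text{ has level }i-1)+e^{-(1-\delta/2)\Lambda}.
$$
Let $q_i$ be the probability that the selected pair has level $i$ and lies in $G$. Multiplying by $\pi_i=e^{-2L}\pi_{i-1}$ and summing over $n\le N$ gives
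$$
q_i\le e^{-\eta}q_{i-1}+o(1),\qquad i=1,\dots,R. \tag{11}
$$

**Step 3: Conclusion.** For $1\le j\le R$, let $E$ be the set of pairs in $G$ with level at least $j$. By (7), it has mass $1-j/(R+1)-o(1)$ under $\Pi^*\otimes\phi$.

For $R=j=1$, the inequalities (11) and $q_0+q_1\le1$ give $q_1\le(1+e^\eta)^{-1}+o(1)$. Lemma A.1 then yields $\mathrm{err}\ge\frac12\tanh(\eta/2)-o(1)$, which proves (i).

In general, (11) gives $\sum_{i\ge j}q_i\le e^{-\eta j}+o(1)$, and hence
$$
\mathrm{err}\ge1-\frac j{R+1}-e^{-\eta j}-o(1).
$$
Choose $j$ with $e^{-\eta j}\le\varepsilon/3$, and then $R$ with $j/(R+1)\le\varepsilon/3$. This proves (ii). $\square$

### A.4 Proof of Theorem 3.2

The next lemma is a version of the block Krylov reduction of Chewi et al. (2023).

**Lemma A.3.** *Let $\Delta$ be a diagonal matrix of size $d'\ge2m$, and let $O$ be a Haar orthogonal matrix. Let $U=(u_1,\dots,u_m)\in\mathbb R^{d'\times m}$ have independent standard Gaussian entries. The answers to $m$ adaptive queries $x\mapsto O^{\mathsf T}\Delta Ox$ can be simulated from $\mathcal M=(U^{\mathsf T}\Delta^iU)_{i=0}^{2m}$, without further knowledge of $\Delta$.*

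*Proof.* We reveal $O$ gradually. At each stage it is fixed on a subspace $H$, and conditionally it is a uniform isometry from $H^\perp$ to $(OH)^\perp$. Let $x$ be the $l$-th query.

If $x\notin H$, we map its normalized component in $H^\perp$ to the normalized component of $u_l$ in $(OH)^\perp$, and enlarge $H$. Next, if $\Delta Ox\notin OH$, we assign to its normalized component in $(OH)^\perp$ a uniform unit preimage in $H^\perp$, and enlarge $H$ again. Both extensions have the correct conditional law, and they determine the answer.

By induction, after $l$ queries $OH$ is spanned by known linear combinations of the vectors $\Delta^iu_j$ with $i,j\le l$. The construction uses only inner products of these vectors, which are entries of $\mathcal M$. $\square$

**Step 1: Two populations.** Let $D=2m^2+1$ and $\lambda_a=-L+2La/D$ for $a=0,\dots,D$. Fix an integer $R$, and choose integers $k_a^*=d/(D+1)+O(1)$ with sum $d+2R$.

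A matrix of *even type* is generated as follows. Draw $a_1,\dots,a_R$ independently from $\mathrm{Bin}(D,\frac12)$ conditioned on being even. Start with $k_a^*$ copies of each eigenvalue $\lambda_a$, and remove two copies of $\lambda_{a_i}$ for each $i$. Call the remaining multiplicities $k=(k_a)_a$, and conjugate the resulting diagonal matrix by a Haar orthogonal matrix. The *odd type* is defined in the same way with odd $a_i$. Under $\Pi$, the type is even with probability $\varepsilon/3$.

The trace equals a constant minus $2\sum_i\lambda_{a_i}$, so we can take $W=e^{4LR}$. With $x=e^{-4L/D}$, the means of $e^{\operatorname{tr}A}$ for the even and odd types have the quotient
$$
\left(\frac{(1+x)^D+(1-x)^D}{(1+x)^D-(1-x)^D}\right)^R .
$$
The base exceeds one. We can thus fix $R=R(L,m,\varepsilon)$ such that the even type has mass at least $1-\varepsilon/3$ under $\Pi^*$.

**Step 2: The trajectory.** Let $P_a$ be the spectral projections of $A$. We give the selector all vectors $P_aY$, which determine the trajectory. The vector $b=(\|P_aY\|^2/\|Y\|^2)_a$ has the Dirichlet density $f_k$ with parameters $k_a/2$. Given $b$ and $Y$, the tuple $(P_aY)_a$ is uniform on a single orbit of the orthogonal maps fixing $Y$. Its conditional law therefore does not depend on $k$.

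Now let $G=\{\max_a|b_a-\frac1{D+1}|\le d^{-1/3}\}$, which has probability $1-o(1)$ for every $k$. Any two possible multiplicity vectors $k,k'$ have the same sum and differ by $O(1)$. Hence, uniformly on $G$,
$$
\frac{f_k(b)}{f_{k'}(b)}=\prod_a b_a^{(k_a-k_a')/2}\,\frac{\Gamma(k_a'/2)}{\Gamma(k_a/2)}=1+o(1). \tag{12}
$$

**Step 3: The probes.** The matrix $A$ is known on the span of the $P_aY$. On the orthogonal complement, it is conditionally a Haar conjugate of a diagonal matrix with multiplicities $k_a-1$. Let $\mathbb Q_k$ be the law of $\mathcal M$ for this diagonal matrix. By Lemma A.3, there is a function $F_n$ with values in $[0,1]$, independent of $k$, such that
$$
\mathbb P(\iota=n,G_n\mid A_n\text{ has multiplicities }k)=\int_Gf_k(b)\int F_n(b,\mathcal M)\,\mathbb Q_k(\mathrm d\mathcal M)\,\mathrm db. \tag{13}
$$

We claim that the average of $\mathbb Q_k$ is the same for both types. For small symmetric $m\times m$ matrices $\Sigma_0,\dots,\Sigma_{2m}$, put $h(\lambda)=\det(I+\sum_i\lambda^i\Sigma_i)$. The rows of $U$ are independent Gaussian vectors, so
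$$
\mathbb E\exp\Big(-\frac12\sum_i\operatorname{tr}\big(\Sigma_iU^{\mathsf T}\Delta^iU\big)\Big)=\prod_ah(\lambda_a)^{-(k_a-1)/2}.
$$
Averaging over one type turns the right-hand side into
$$
\big(\mathbb E\,h(\lambda_{a_1})\big)^R\prod_ah(\lambda_a)^{-(k_a^*-1)/2}.
$$
The polynomial $h$ has degree at most $2m^2<D$, and the $\lambda_a$ are equally spaced. Therefore $\sum_a(-1)^a\binom Dah(\lambda_a)=0$, so $\mathbb E\,h(\lambda_{a_1})$ is the same for both types. The two Laplace transforms agree near zero, which proves the claim.

**Step 4: Conclusion.** By the claim, (12) and (13), the conditional probabilities of $\{\iota=n\}\cap G_n$ under the two types agree up to a factor $1+o(1)$. This factor is uniform in $n$ and in the selector. Summing over $n$ shows that the selected pair is even and lies in $G$ with probability at most $\varepsilon/3+o(1)$, however large $N$ is. Lemma A.1 with $N=\lceil dC\rceil$ gives $\mathrm{err}\ge1-2\varepsilon/3-o(1)$. $\square$

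### A.5 Proof of Theorem 3.3

By Markov's inequality, there is $n^*=o(d)$ such that the procedure exceeds $n^*$ probes with probability $o(1)$, uniformly over the instances. We stop it in that case and return the first proposal. This raises the error by $o(1)$.

Apply Lemma A.1 with $N=\lceil dC\rceil$ and the projections of Appendix A.3, now with $\beta=\frac12$, $R=1$ and $\pi_1/\pi_0=e^{-L}$. Level one has mass $e^L/(1+e^L)$ under $\Pi^*$.

Let $\tau_n$ be the number of probes on $A_n$. It is a stopping time for the answers about $A_n$, and $\sum_n\tau_n\le n^*$. The likelihood ratio of these answers is $\rho_0\cdots\rho_{\tau_n}$. Fix $\eta>0$. By (8), optional stopping and Chebyshev's inequality, for large $d$,
$$
\mathbb P\Big(\sum_{l=1}^{\tau_n}\log\rho_l>\eta\ \Big|\ A_n\text{ has level }1\Big)\le\frac{O(1)}{\eta^2d}\,\mathbb E[\tau_n\mid A_n\text{ has level }1].
$$
After multiplication by $\pi_1$, these terms sum to $O(n^*/(\eta^2d))=o(1)$. The argument leading to (11) now gives $q_1\le e^{-L+2\eta}q_0+o(1)$. Since $\eta$ is arbitrary, $q_1\le(1+e^L)^{-1}+o(1)$. Lemma A.1 yields
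$$
\mathrm{err}\ge\frac{e^L-1}{e^L+1}-o(1)=\tanh(L/2)-o(1).
$$

For the second statement, a set of mass $a$ under $T_\#\mu$ has $\nu$-mass at most $Wa/(1-a+Wa)$. The difference is largest at $a=1/(1+\sqrt W)$. For $W=e^{2L}$ it equals $\tanh(L/2)$. $\square$

## B Proof of Theorem 4.1

Let $\Theta$ be uniform on the unit sphere. Integrating a Gaussian density along rays shows that $M_l\Theta/\|M_l\Theta\|$ has density $\|M_l^{-1}u\|^{-d}/\det M_l$ with respect to the uniform law. Since $\prod_l\det M_l=\det\nabla T(x)$, we have $\mathbb E[\hat w\mid x]=w(x)$.

Let $\bar\mu$ be the law of $(X,U_1,\dots,U_m)$, and let $\bar\nu=\hat w\bar\mu/Z$ with $Z=\int g\ge1$. Under $\bar\nu$, the point $T(X)$ has law $\nu$, and $U_l=M_l\Theta_l/\|M_l\Theta_l\|$ with independent uniform $\Theta_l$. Put $s_l=\operatorname{tr}(M_l^{\mathsf T}M_l)/d$. Then
$$
\log\hat w=\log w(X)+\frac d2\sum_l\log\frac{s_l}{(\det M_l)^{2/d}}+\frac d2\sum_l\log\frac{\|M_l\Theta_l\|^2}{s_l}. \tag{14}
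$$

By Grönwall's inequality, the logarithms of the eigenvalues of $M_l^{\mathsf T}M_l$ lie in an interval of length $t=4L/m$. Shift them to $[0,t]$ and write their mean as $\beta t$. By convexity, the mean of their exponentials is at most $1-\beta+\beta e^t$. By (3), the second term in (14) is therefore at most $\Lambda$.

The third term is at most $\frac d2\sum_l\zeta_l$, where $\zeta_l=\|M_l\Theta_l\|^2/s_l-1$. Given $X$, these variables are independent and centered. The eigenvalues of $M_l^{\mathsf T}M_l/s_l$ have mean one and lie in some interval $[a,ae^t]$. Averaging $(\lambda-a)(ae^t-\lambda)\ge0$ bounds their mean square by $a(1+e^t)-a^2e^t\le\cosh^2(t/2)$. The variance of a quadratic form on the sphere is $2/(d+2)$ times the variance of its eigenvalues. Thus
$$
\operatorname{Var}\Big(\frac d2\sum_l\zeta_l\ \Big|\ X\Big)\le\frac{md}2\sinh^2\Big(\frac{2L}m\Big)\le\sigma^2 ,
$$
and Chebyshev's inequality gives
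$$
\bar\nu(\hat w>M)\le\varepsilon. \tag{15}
$$

(i) The accepted sample has law $\min\{\hat w,M\}\bar\mu/Z'$, where $(1-\varepsilon)Z\le Z'\le Z$ by (15). This law dominates $\bar\nu$ on $\{\hat w\le M\}$, so the error is at most $\varepsilon$. The expected number of proposals is $M/Z'\le M/(1-\varepsilon)$.

(ii) Let $\bar\mu_n$ be the law of $(X,U_1,\dots,U_m)$ after $n$ steps, and let $f_n=\mathrm d\bar\mu_n/\mathrm d\bar\nu$. Splitting into acceptance and rejection gives $\bar\mu_{n+1}=(\alpha+r)\bar\mu_n$, as in Theorem 4.2 of Hertrich & Gruhlke (2025). By induction, the stored weight is $Z/f_n$, and
$$
f_{n+1}=\min\{f_n,a_n\}+rf_n,\qquad\text{where }\int\min\{f_n,a_n\}\,\mathrm d\bar\nu=1-r .
$$
In particular, $a_n\ge1-r$. Hence $f_{n+1}\ge F(f_n)$ for the increasing function
$$
F(x)=\min\{x,1-r\}+rx. \tag{16}
$$
We have $F(x)=(1+r)x$ for $x\le1-r$, and $1-F(x)=r(1-x)$ otherwise.

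On $\{\hat w\le M\}$, we start from $f_0\ge1/M$. On this set, $f_n\ge1-r$ for $n=\lceil\log M/\log(1+r)\rceil$, and then $f_{n+j}\ge1-r^{j+1}$. By (15), the total variation distance $\int(1-f_{n+j})_+\,\mathrm d\bar\nu$ is at most $\varepsilon+r^{j+1}$. The expected number of proposals is $(1+r)^{n+j}\le(1+r)^{j+1}M$. $\square$

## C Proof of Proposition 5.1

The initial weight is $e^{\hat\ell}$. On the second mode, $\hat\ell=0$. On the first mode, $\hat\ell$ is $2L/m$ times a sum of $md/2$ independent signs, so its variance is $2L^2d/m\to\infty$.

Put $h=(d/m)^{1/4}$, and let $E=\{\hat\ell>h\}$, which is contained in the first mode. By the central limit theorem, $E$ initially has mass $\frac14+o(1)$, and $\{0<\hat\ell\le h\}$ has mass $o(1)$. The latter mass remains $o(1)$ during nine steps, since each step multiplies it by at most $1+r$.

Each step divides the stored weights by numbers in $[r,1+r]$. Throughout the nine steps, every weight on $E$ therefore exceeds every weight on $\{\hat\ell\le0\}$ by a factor of at least $e^h(r/(1+r))^9$, which tends to infinity. So in each step, either $\alpha=1$ on all of $E$, or $\alpha=o(1)$ uniformly on $\{\hat\ell\le0\}$. In the second case, the accepted mass $1-r$ lies in $E$ up to $o(1)$.

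Let $x_n$ be the mass of $E$ after $n$ steps. Resampling contributes $rx_n$, so in both cases $x_{n+1}\ge F(x_n)-o(1)$ with $F$ from (16). For $r=0.2$, the iterates of $F$ satisfy $F^7(\frac14)=1.2^7/4>0.895$, and therefore
$$
1-F^9(\tfrac14)<0.2^2\cdot0.105=0.0042 .
$$
For large $d$, the second mode thus has mass less than $0.005$. $\square$
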